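# Three Strategies Suffice: Universal Counter-Deception without Knowing the Attacker's Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker in a security game can mislead a learning defender by imitating a Quantal Response model of its choice. When the defender learns the imitated parameter up to an error δ, Nguyen and Yadav showed that a defense function with two strategies is optimal whatever else the defender knows about that error. Their theorem needs the attacker to be a maximin decision maker, and it leaves a non-convex program to be solved. We address both limitations, with three contributions. First, for payoffs in [0,1], we construct a defense function with three strategies that comes within 2√δ + 5δ of their optimum against every attacker, whatever its beliefs about the error, its attitude to uncertainty and its tie-breaking rule. In each fixed game the loss can be made O(δ). Second, we prove that both rates are optimal, and that two strategies can lose a constant however small δ is. Third, we give a fully polynomial additive approximation scheme for their program and show that solving it to exponential precision is NP-hard.

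## 1 Introduction

Security agencies often fit a behavior model to past attacks and plan their patrols against it. An attacker who expects this can imitate whichever model produces the patrols it likes best [3]. The defender can respond by committing to a *defense function*, which fixes in advance the strategy he will play for each learning outcome.

Nguyen and Yadav [1,2] studied this problem for the Quantal Response (QR) model when the learnt parameter may differ from the imitated one by up to $\delta$. Their main theorem gives a *universal* optimal defense function. It plays a favorable strategy up to a threshold and a punishment above it, and no further knowledge about the error improves on its value $V^*$.

This universality concerns only the defender's knowledge. The attacker is assumed to plan for the worst learning outcome, so it never risks crossing the threshold. An attacker who believes that the defender underestimates the parameter will take that risk. The punishment is then carried out, and it can be very costly to the defender himself. Moreover, the favorable strategy is the solution of a non-convex program, for which [1] uses a general nonlinear solver with no guarantee of optimality.

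We make three contributions. First, we remove the maximin assumption (Theorem 1). Placing one *warning* strategy between the other two gives a defense function that secures $V^*-2\sqrt\delta-5\delta$ against all attackers at once. The bound does not depend on the number of targets, the number of resources or the deception range. In a fixed game the loss is $O(\delta)$. If the optimal imitated parameter is positive, we can also keep the exact optimality of [1] while losing only $O(\delta)$ to any attacker who strictly prefers to deviate. The hard bound on the error can be dropped as well (Corollary 1).

Second, we show that these results are tight. No defense function improves on the order $\sqrt\delta$ over all games, or on the order $\delta$ in a certain fixed game. In that game every function with two strategies, including that of [1], loses a constant.

Third, we determine the complexity of the program of [1] (Theorem 2). An exactly feasible, $\epsilon$-optimal solution can be found in time polynomial in the input length and $1/\epsilon$, even when the deception range is written in binary. Replacing $1/\epsilon$ by $\log(1/\epsilon)$ is impossible unless P = NP.

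## 2 Related Work

Imitation of a QR model was studied by Nguyen et al. [3] under exact learning. They proved that the attacker's utility is monotone in the QR parameter. The closest work to ours is [1] and its journal version [2], from which we take the model, the benchmark $V^*$ and the punishment strategy. A parallel line of work lets the attacker imitate false payoffs [4,5,6]. In [4,5], the leader counters this by committing to a policy.

Our solution concept discards an attacker's choice only when its best case is worse than the worst case of another choice. This test is known as interval dominance [7], and it underlies obvious dominance in mechanism design [8]. Giving up a little utility to make a follower's incentives strict is a standard device in Stackelberg games [9,10], and graduated penalties are a classical idea in deterrence [11]. The difficulty here is that a game may leave arbitrarily little room for such incentives, while we want a bound that holds for all games.

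Yang et al. [12] optimize against a QR attacker with a known parameter through an exponential change of variables, which we reuse to build the warning strategy. In those variables the incentive constraint of [1] is reverse convex, so their method does not solve its program. Our dynamic program follows the rounding technique for knapsack [13], which has also been used for logit assortment problems [14]. Our bound on the growth of a variance is the self-concordance argument of Bach [15]. Hardness results for quantal opponents in other classes of games appear in [16].

## 3 Background

**Stackelberg Security Games.** A defender protects $T$ targets with $L$ resources, where $1\le L<T$. His strategies are the coverage vectors $\mathbf X=\{\mathbf x\in[0,1]^T:\sum_t x_t\le L\}$. An attack on target $t$ gives the players

$$U_t^d(x_t)=x_tR_t^d+(1-x_t)P_t^d,\qquad U_t^a(x_t)=x_tP_t^a+(1-x_t)R_t^a,$$

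where $R^d_t>P^d_t$ and $R^a_t>P^a_t$.

**Quantal Response.** An attacker with parameter $\lambda\ge0$ attacks $t$ with probability $q_t(\mathbf x,\lambda)\propto e^{\lambda U_t^a(x_t)}$ [17]. We write $U^d(\mathbf x,\lambda)$ and $U^a(\mathbf x,\lambda)$ for the resulting expected utilities.

**Deception and Counter-Deception.** The defender commits to a defense function, which is any map $\mathcal H:[0,\infty)\to\mathbf X$. The attacker imitates some $\lambda\in[0,\Lambda]$, where $0<\Lambda<\infty$ is called $\lambda^{max}$ in [1]. The defender learns a value

$$s\in N(\lambda)=[\max\{\lambda-\delta,0\},\ \lambda+\delta],$$

and the players receive $U^d(\mathcal H(s),\lambda)$ and $U^a(\mathcal H(s),\lambda)$. We normalize all payoffs to lie in $[0,1]$. This loses no generality, since dividing the attacker's payoffs by $r$ amounts to multiplying $\lambda$, $\Lambda$ and $\delta$ by $r$.

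Let $v=\min_{\mathbf x\in\mathbf X}U^a(\mathbf x,\Lambda)$, attained at the punishment $\mathbf x^{\rm pun}$. Fix an optimal solution $(\mathbf x^*,\lambda^*)$ of

$$(\mathbf P^{\rm counter}):\qquad V^*=\max\{U^d(\mathbf x,\lambda):\ U^a(\mathbf x,\lambda)\ge v,\ \mathbf x\in\mathbf X,\ 0\le\lambda\le\Lambda\}.$$

Theorem 3 of [1] concerns a maximin attacker who breaks ties in the defender's favor. It states that playing $\mathbf x^*$ for $s\le\lambda^*+\delta$ and $\mathbf x^{\rm pun}$ otherwise is optimal, with value $V^*$.

## 4 Attacker Deception under Arbitrary Beliefs

Given $\mathcal H$, define the attacker's worst case, best case and maximin value:

$$\underline U(\lambda)=\inf_{s\in N(\lambda)}U^a(\mathcal H(s),\lambda),\qquad \overline U(\lambda)=\sup_{s\in N(\lambda)}U^a(\mathcal H(s),\lambda),\qquad w=\sup_{\lambda\in[0,\Lambda]}\underline U(\lambda).$$

We assume only that the attacker gives each $\lambda$ a score in $[\underline U(\lambda),\overline U(\lambda)]$ and picks one with the highest score. This covers maximin attackers, optimists, and Bayesian attackers with correct or incorrect beliefs.

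Call $\lambda$ *plausible* if $\overline U(\lambda)\ge w$. Every attacker picks a plausible value. Conversely, a plausible $\lambda$ is optimal for the attacker who scores it by $\overline U$ and all other values by $\underline U$. The utility that $\mathcal H$ guarantees against all attackers is therefore

$$W(\mathcal H)=\inf\{U^d(\mathcal H(s),\lambda):\ \lambda\text{ plausible},\ s\in N(\lambda)\}.$$

The next two observations are proved in Appendix A.

**Observation 1.** *Every defense function has a plausible value and satisfies $w\ge v$ and $W(\mathcal H)\le V^*$.*

**Observation 2.** *Fix $\mathbf x$ and let $A(\lambda)=U^a(\mathbf x,\lambda)$.*

*(i) We have $0\le A'\le1/4$ and $|A''|\le A'$. Either $A'>0$ everywhere, or $q(\mathbf x,\lambda)$ does not depend on $\lambda$.*

*(ii) For $\lambda\le\lambda'$,*

$$|U^d(\mathbf x,\lambda')-U^d(\mathbf x,\lambda)|\le\tfrac12\sqrt{(\lambda'-\lambda)(A(\lambda')-A(\lambda))}\le\tfrac14(\lambda'-\lambda).$$

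*(iii) For $\lambda>0$, we have $0\le\max_tU_t^a(x_t)-A(\lambda)\le(\ln T)/\lambda$.*

All our defense functions have the following *three-zone* form, which includes the constant functions:

$$\mathcal H[\lambda_1;\mathbf x_1,\mathbf x_2,\mathbf x_3](s)=\begin{cases}\mathbf x_1& s\le\lambda_1+\delta,\\ \mathbf x_2&\lambda_1+\delta<s\le\lambda_1+3\delta,\\ \mathbf x_3&s>\lambda_1+3\delta.\end{cases}$$

Here $\lambda_1\in[0,\Lambda]$. With $\mu=\min\{\lambda_1+4\delta,\Lambda\}$, the *margin* of this function is

$$m=U^a(\mathbf x_1,\lambda_1)-\max\{U^a(\mathbf x_2,\mu),\ U^a(\mathbf x_3,\Lambda)\}.$$

**Lemma 1 (Attacker adaptation).** *If $m\ge0$, then $\lambda_1$ is optimal for the maximin attacker and $w=U^a(\mathbf x_1,\lambda_1)$. Moreover:*

- *if $\lambda\le\lambda_1$, the defender plays $\mathbf x_1$;*
- *if $\lambda_1<\lambda\le\lambda_1+2\delta$, he plays $\mathbf x_1$ or $\mathbf x_2$;*
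- *if $\lambda>\lambda_1+2\delta$, then $\overline U(\lambda)\le w-m$.*

*Proof.* The first two items follow from $|s-\lambda|\le\delta$. An outcome in the second zone requires $\lambda\le\mu$. By monotonicity, every outcome in the second or third zone therefore gives the attacker at most $U^a(\mathbf x_1,\lambda_1)-m$. Such an outcome is possible when $\lambda>\lambda_1$ and certain when $\lambda>\lambda_1+2\delta$. For $\lambda\le\lambda_1$ the attacker gets exactly $U^a(\mathbf x_1,\lambda)$, which is largest at $\lambda_1$. ∎

## 5 Defender Counter-Deception

**Main Result.** By Observation 1, $V^*$ bounds every guarantee from above. Our main theorem determines how closely it can be approached.

**Theorem 1.**

*(a) For every game and every $\delta>0$, there is a three-zone defense function with*

$$W(\mathcal H)\ge V^*-2\sqrt\delta-5\delta.$$

*(b) For every game there is a constant $C$ such that, for every $\delta>0$, some three-zone function has $W(\mathcal H)\ge V^*-C\delta$. If $\lambda^*>0$, there is also a three-zone function under which, for all learning outcomes:*

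- *$\lambda^*$ is optimal for the maximin attacker and gives the defender exactly $V^*$;*
- *every $\lambda$ that some attacker strictly prefers to $\lambda^*$ gives him at least $V^*-C\delta$.*

*(c) Let $0<\delta\le1/100$. There is a two-target game in which every defense function has $W(\mathcal H)\le V^*-\sqrt\delta/18$. There is also a two-target game, independent of $\delta$, in which every defense function has $W(\mathcal H)\le V^*-\delta/3$, and every defense function with at most two values has $W(\mathcal H)\le V^*-1/150$.*

Statistical estimates usually satisfy an error bound only with high probability. This case is also covered (Appendix B).

**Corollary 1.** *For every game there is a constant $C'$ with the following property. Suppose that, for each $\lambda$, the event $|s-\lambda|>\delta$ has probability at most $p$, both in truth and under the beliefs of a Bayesian attacker. Then a three-zone function depending only on the game, $\delta$ and $p$ gives the defender an expected utility of at least $V^*-C'(\delta+p)$.*

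The proof of Theorem 1 has three parts: (i) we construct a warning strategy that hurts the attacker at little cost to the defender; (ii) we choose where to place the zones; and (iii) we prove lower bounds for arbitrary defense functions.

### 5.1 Constructing the Warning Strategy

We average two strategies in the exponential variables of [12], where both utilities behave well.

**Lemma 2 (Blending).** *Let $\mathbf x,\mathbf x'\in\mathbf X$, $\mu>0$ and $\alpha\in[0,1]$. There is a strategy $\mathbf x^\alpha\in\mathbf X$, the $\alpha$-blend of $\mathbf x$ and $\mathbf x'$ at $\mu$, with*

$$U^a(\mathbf x^\alpha,\mu)\le(1-\alpha)U^a(\mathbf x,\mu)+\alpha U^a(\mathbf x',\mu),$$
$$U^d(\mathbf x^\alpha,\mu)\ge(1-\alpha)U^d(\mathbf x,\mu)+\alpha U^d(\mathbf x',\mu).$$

*The first inequality is strict if $\mathbf x\ne\mathbf x'$ and $0<\alpha<1$.*

*Proof.* Put $y_t=e^{\mu U_t^a(x_t)}$ and $Z=\sum_ty_t$, and define $y'_t$ and $Z'$ likewise. Let $\beta=\alpha Z/(\alpha Z+(1-\alpha)Z')$, and define $\mathbf x^\alpha$ by

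$$e^{\mu U_t^a(x^\alpha_t)}=(1-\beta)y_t+\beta y'_t .$$

The coverage $x_t=(R_t^a-\mu^{-1}\ln y_t)/(R^a_t-P^a_t)$ is a decreasing convex function of $y_t$. Hence $x_t^\alpha$ lies between $x_t$ and $x'_t$ and is at most $(1-\beta)x_t+\beta x'_t$. So $\mathbf x^\alpha\in\mathbf X$.

As functions of $y_t$, the product $y_tU^a_t=\mu^{-1}y_t\ln y_t$ is strictly convex, and $y_tU^d_t$ is concave because $U_t^d$ is a decreasing affine function of $\ln y_t$. Apply Jensen's inequality, sum over $t$, and divide by $(1-\beta)Z+\beta Z'$. Both claims follow, since $\beta Z'/((1-\beta)Z+\beta Z')=\alpha$. ∎

### 5.2 Placing the Zones

A *certificate* is a triple $(\mathbf x,\lambda_0,\mathbf x')\in\mathbf X\times[0,\Lambda]\times\mathbf X$ with $U^a(\mathbf x,\lambda_0)\ge U^a(\mathbf x',\Lambda)$. Its *value* is $U^d(\mathbf x,\lambda_0)$. The pair $(\mathbf x,\lambda_0)$ is then feasible for $(\mathbf P^{\rm counter})$.

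The idea is to let the attacker imitate a parameter about $4\sqrt\delta$ above $\lambda_0$. Its gain from this concession may be tiny. However, its gain from moving a further $4\delta$ is only an $O(\sqrt\delta)$ fraction of the total, so a warning of weight $O(\sqrt\delta)$ cancels it.

**Proposition 1.** *Every certificate of value $V$ yields a three-zone function with $W(\mathcal H)\ge V-2\sqrt\delta-5\delta$.*

*Proof.* We may assume $2\sqrt\delta+5\delta<1$. Let $A=U^a(\mathbf x,\cdot)$ and set

$$h=4\sqrt\delta,\qquad\mu=\lambda_0+h,\qquad\lambda_1=\mu-4\delta>\lambda_0,\qquad\alpha=\sqrt\delta+4\delta<1.$$

If $q(\mathbf x,\cdot)$ is constant, the constant function $\mathbf x$ guarantees $V$. So assume $A'>0$. If $\mu>\Lambda$, we again use the constant function $\mathbf x$. Only $\Lambda$ is then plausible, and the loss is at most $h/4=\sqrt\delta$ by Observation 2(ii).

Now let $\mu\le\Lambda$. Let $\mathbf x_2$ be the $\alpha$-blend of $\mathbf x$ and $\mathbf x'$ at $\mu$, and take $\mathcal H[\lambda_1;\mathbf x,\mathbf x_2,\mathbf x']$. By Observation 2(i), $A'(\lambda)e^{-\lambda}$ is nonincreasing. Writing $b>0$ for its value at $\lambda_1$, we get

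$$A(\mu)-A(\lambda_1)\le b(e^\mu-e^{\lambda_1}),\qquad A(\lambda_1)-A(\lambda_0)\ge b(e^{\lambda_1}-e^{\lambda_0}).$$

Since $1-e^{-h}\ge h/(1+h)$, it follows that

$$\frac{A(\mu)-A(\lambda_1)}{A(\mu)-A(\lambda_0)}\le\frac{1-e^{-4\delta}}{1-e^{-h}}<4\delta\Big(1+\frac1h\Big)=\alpha.\tag{1}$$

The certificate gives $U^a(\mathbf x',\mu)\le U^a(\mathbf x',\Lambda)\le A(\lambda_0)<A(\lambda_1)$. By Lemma 2 and (1),

$$U^a(\mathbf x_2,\mu)\le A(\mu)-\alpha\,(A(\mu)-A(\lambda_0))<A(\lambda_1).$$

The margin is thus positive. By Lemma 1 and the strict monotonicity of $A$, every plausible $\lambda$ lies in $[\lambda_1,\lambda_1+2\delta]$ and leads to $\mathbf x$ or $\mathbf x_2$. For such $\lambda$, Observation 2(ii) gives $U^d(\mathbf x,\lambda)\ge V-\sqrt\delta$. Together with Lemma 2, it also gives

$$U^d(\mathbf x_2,\lambda)\ge U^d(\mathbf x_2,\mu)-\delta\ge U^d(\mathbf x,\mu)-\alpha-\delta\ge V-2\sqrt\delta-5\delta.\qquad∎$$

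In a fixed game, a concession of order $\delta$ is enough. We prove the following in Appendix B.

**Proposition 2.** *For every game there are constants $C,c>0$ such that, for every $\delta>0$, some three-zone function satisfies*

$$\overline U(\lambda)\ge w-c\delta\quad\Longrightarrow\quad U^d(\mathcal H(s),\lambda)\ge V^*-C\delta\ \text{ for all }s\in N(\lambda).$$

*If $\lambda^*>0$, there is also a three-zone function with the two properties listed in Theorem 1(b).*

### 5.3 Lower Bounds

For $0<\rho\le1/25$, let $\mathcal G_\rho$ be the game with $T=2$, $L=1$, $\Lambda=1$ and

$$U_1^a=1-\rho x_1,\qquad U_2^a=\rho(1-x_2),\qquad U_1^d=\rho x_1,\qquad U_2^d=x_2 .$$

In this game, moving coverage away from target 2 costs the defender far more than it costs the attacker. Warnings are therefore expensive.

**Proposition 3.** *Let $0<\delta\le\rho$, let $\mathcal H$ be any defense function in $\mathcal G_\rho$, and put $\ell=V^*-W(\mathcal H)$. Then $\ell\ge\min\{\rho/6,\ \delta/(54\rho)\}$. If $\mathcal H$ takes at most two values, then $\ell\ge\rho/6$.*

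*Proof.* Let $\sigma(\lambda)=1/(1+e^{-\lambda})$, so that $1/6<\sigma'\le1/4$ on $[0,1]$. For a strategy $\mathbf x$, put $k=k(\mathbf x)=1-x_2\ge x_1$. We first show that, for $\lambda\in[0,1]$,

$$\sigma(\lambda)-\rho k\le U^a(\mathbf x,\lambda)\le\sigma(\lambda)+\frac{\rho k}2,\qquad U^d(\mathbf x,\lambda)\le1-\sigma(\lambda)-\frac k5.\tag{2}$$

The gap $a=U^a_1-U^a_2$ lies in $[1-2\rho k,1]$, and

$$U^a(\mathbf x,\lambda)=\tfrac12+\tfrac\rho2(k-x_1)+a\big(\sigma(\lambda a)-\tfrac12\big).\tag{3}$$

The derivative of the last term with respect to $a$ lies in $[0,1/2]$, which gives the bounds on $U^a$. Next, $q_2=1-\sigma(\lambda a)\le1-\sigma(\lambda)+\rho k/2$. Hence $U^d\le(1-\sigma(\lambda))(1-k)+3\rho k/2$. This completes (2), because $1-\sigma(1)-3\rho/2>1/5$.

By (3), $v\ge1/2$, and the strategy $(1,0)$ shows that $v\le\sigma(1-2\rho)$. The strategy $(0,1)$ has $U^a=\sigma(\lambda)$ and $U^d=1-\sigma(\lambda)$. Choosing $\lambda$ with $\sigma(\lambda)=v$ gives $V^*\ge1-v$.

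Let $\lambda$ be plausible, and let $\bar k=\sup_{s\in N(\lambda)}k(\mathcal H(s))$. By Observation 1 and (2),

$$v\le\overline U(\lambda)\le\sigma(\lambda)+\rho\bar k/2,\qquad 1-v-\ell\le W(\mathcal H)\le1-\sigma(\lambda)-\bar k/5 .$$

These inequalities imply $\bar k\le6\ell$ and $\sigma(\lambda)\le v+\ell$.

Suppose that $\ell<\rho/6$. Then every plausible $\lambda$ satisfies $\lambda<1-\rho\le1-\delta$. In each case below we show that $\lambda+\delta$ is plausible whenever $\lambda$ is. Since a plausible value exists, iterating gives a contradiction. We use the fact that $\lambda$ lies in both $N(\lambda)$ and $N(\lambda+\delta)$.

**Case 1:** $\ell\le\delta/(54\rho)$. Then $3\rho\bar k/2\le\delta/6$, so

$$\overline U(\lambda+\delta)\ge U^a(\mathcal H(\lambda),\lambda+\delta)\ge\sigma(\lambda)+\delta/6-\rho\bar k\ge\sigma(\lambda)+\rho\bar k/2\ge\overline U(\lambda).$$

**Case 2:** $\mathcal H$ takes at most two values. Suppose two values occur on $N(\lambda)$. Then all values of $\mathcal H$ have $k\le6\ell<\rho$, and

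$$w\ge\underline U(1)\ge\sigma(1)-\rho^2>\sigma(1-\rho)+\rho^2/2\ge\overline U(\lambda).$$

This is impossible for a plausible $\lambda$. So $\mathcal H$ is constant on $N(\lambda)$, and monotonicity gives $\overline U(\lambda+\delta)\ge\overline U(\lambda)$. ∎

### 5.4 Completing the Proof of Theorem 1

Part (a) is Proposition 1 for the certificate $(\mathbf x^*,\lambda^*,\mathbf x^{\rm pun})$. Part (b) follows from Proposition 2. Part (c) is Proposition 3, first with $\rho=\sqrt\delta/3$ and then with $\rho=1/25$. ∎

## 6 A Polynomial-Time Counter-Deception Algorithm

We now solve $(\mathbf P^{\rm counter})$. The payoffs and $\Lambda$ are rational numbers written in binary.

**Theorem 2 (Time complexity).**

*(a) For rational $\epsilon\in(0,1)$, a rational certificate of value at least $V^*-\epsilon$ can be computed in time polynomial in the input length and $1/\epsilon$.*

*(b) Unless P = NP, $V^*$ cannot be approximated within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

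Given the certificate $(\mathbf x,\lambda_0,\mathbf x')$, Lemma 1 shows that $\mathcal H[\lambda_0;\mathbf x,\mathbf x',\mathbf x']$ is $\epsilon$-optimal in the model of [1]. Proposition 1 gives, in closed form, a function that guarantees $V^*-\epsilon-2\sqrt\delta-5\delta$ against all attackers.

*Remark on the computational challenge.* The incentive constraint must hold exactly, since any violation can send the attacker to $\Lambda$. Also, $q$ reacts to utility changes of size $1/\lambda$, so a uniform grid on coverages would be exponentially large. Lemma 3 finds a near-optimal solution that has slack and can be described on the scale $1/\lambda$. Lemma 4 searches on that scale. Both lemmas are proved in Appendix C, and part (b) is proved in Appendix D.

Set $\kappa=\epsilon^2/4$, $\gamma=\kappa/8$ and $\theta=\kappa/T$. Fix an integer $K$ with $\ln(T/\gamma)\le K\le\ln(T/\gamma)+2$. Our grid of parameters is

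$$\Gamma=\{\Lambda\}\cup\{\theta(1+\theta)^j:\ j=0,1,\dots,\ \ \theta(1+\theta)^j<\Lambda\}.$$

It has polynomially many points, each of polynomial bit length. Let $\bar u=\min_{\mathbf x\in\mathbf X}\max_tU_t^a(x_t)$. This is the value of a linear program, and $v\le\bar u$. For $\lambda>0$, define

$$z_t(x_t)=\lambda(U_t^a(x_t)-\bar u),\qquad G(\mathbf x,\lambda)=\lambda(U^a(\mathbf x,\lambda)-\bar u).$$

Every $\mathbf x\in\mathbf X$ has $\max_tz_t\ge0$. We call it *$\lambda$-low* if $\max_tz_t\le K$.

**Lemma 3 (Slack).** *There are $\lambda\in\Gamma$ and a $\lambda$-low strategy $\mathbf x$ with $U^d(\mathbf x,\lambda)\ge V^*-\epsilon/2-2\gamma$, such that either $\lambda=\Lambda$ or $\lambda(U^a(\mathbf x,\lambda)-v)\ge\kappa$.*

**Lemma 4 (Short lists).** *For each $\lambda\in\Gamma$, one can compute in polynomial time a list $\mathcal L(\lambda)$ of rational $\lambda$-low strategies with the following property. For every $\lambda$-low strategy, some member of the list matches both its $G(\cdot,\lambda)$ and its $U^d(\cdot,\lambda)$ to within $\gamma$.*

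**Algorithm 1: Computing a certificate.** All estimates have additive error at most $\gamma$.

1. Compute $\bar u$ and the lists $\mathcal L(\lambda)$ for $\lambda\in\Gamma$.
2. Choose $\mathbf x'\in\mathcal L(\Lambda)$ with the smallest estimate of $G(\cdot,\Lambda)$.
3. Accept $(\mathbf x,\Lambda,\mathbf x)$ for every $\mathbf x\in\mathcal L(\Lambda)$.
4. For $\lambda\in\Gamma\setminus\{\Lambda\}$ and $\mathbf x\in\mathcal L(\lambda)$, accept $(\mathbf x,\lambda,\mathbf x')$ if the estimate of $\lambda(U^a(\mathbf x,\lambda)-U^a(\mathbf x',\Lambda))$ is at least $2\gamma$.
5. Return the accepted triple with the largest estimated value.

*Proof of Theorem 2(a).* The quantity in step 4 equals $G(\mathbf x,\lambda)-(\lambda/\Lambda)G(\mathbf x',\Lambda)$. Each estimate therefore involves only ratios with exponents $z_t\le K$ and denominator $\sum_te^{z_t}\ge1$, and takes polynomial time. Every accepted triple is a certificate.

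By Observation 2(iii), $\mathbf x^{\rm pun}$ is $\Lambda$-low, since $\max_tz_t-\ln T\le G(\mathbf x^{\rm pun},\Lambda)\le0$. Lemma 4 and step 2 then give $U^a(\mathbf x',\Lambda)\le v+3\gamma/\Lambda$.

Take the pair from Lemma 3 and replace its strategy by the matching list member. The value is now at least $V^*-\epsilon/2-3\gamma$. If $\lambda=\Lambda$, the pair is accepted in step 3. Otherwise the quantity in step 4 is at least $\kappa-\gamma-3\gamma=4\gamma$, so it is accepted there. Step 5 loses at most $2\gamma$ more, and $\epsilon/2+5\gamma\le\epsilon$. ∎

## 7 Summary

Counter-deception against an imitative QR attacker does not require knowing how the attacker treats uncertainty. The price of not knowing is $\Theta(\sqrt\delta)$ in the worst case and $O(\delta)$ in each fixed game. Three strategies achieve these rates, and two do not. The underlying program has a fully polynomial additive approximation scheme and is NP-hard at exponential precision. Our proofs use the one-parameter QR model with known payoffs, and we leave richer behavior models open.

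## Appendix A: Proofs for Section 4

### A.1 Proof of Observation 1

First, $w\ge\underline U(\Lambda)\ge v$. Choose a convergent sequence $\lambda_n\to\bar\lambda$ with $\underline U(\lambda_n)\to w$. For large $n$ we have $\bar\lambda\in N(\lambda_n)$, so $U^a(\mathcal H(\bar\lambda),\lambda_n)\ge\underline U(\lambda_n)$. In the limit, $U^a(\mathcal H(\bar\lambda),\bar\lambda)\ge w\ge v$. Thus $\bar\lambda$ is plausible, and $(\mathcal H(\bar\lambda),\bar\lambda)$ is feasible for $(\mathbf P^{\rm counter})$. Hence $W(\mathcal H)\le U^d(\mathcal H(\bar\lambda),\bar\lambda)\le V^*$. ∎

### A.2 Proof of Observation 2

Let $u$ and $d$ be the attacker's and defender's utilities at a target drawn from $q(\mathbf x,\lambda)$. Both lie in $[0,1]$. Differentiation gives

$$A'=\operatorname{Var}(u),\qquad A''=\mathbb E(u-A)^3,\qquad\partial_\lambda U^d=\operatorname{Cov}(u,d).$$

The variance vanishes only if all $U^a_t(x_t)$ are equal, in which case $q$ is uniform for every $\lambda$. This proves (i).

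For (ii), integrate $|\operatorname{Cov}(u,d)|\le\frac12\sqrt{A'}$ and apply the Cauchy–Schwarz inequality. For (iii), note that $\lambda A$ equals $\ln\sum_te^{\lambda U_t^a}$ minus the entropy of $q$, and this entropy is at most $\ln T$. ∎

## Appendix B: Remaining Proofs for Section 5

### B.1 Proof of Proposition 2

It suffices to treat $\delta\le\delta_0$ for some $\delta_0>0$ depending on the game. For larger $\delta$, take $C\ge1/\delta_0$ and use $\mathcal H[\lambda^*;\mathbf x^*,\mathbf x^{\rm pun},\mathbf x^{\rm pun}]$. Let $A=U^a(\mathbf x^*,\cdot)$, and call $\lambda$ *admitted* if $\overline U(\lambda)\ge w-c\delta$.

If $q(\mathbf x^*,\cdot)$ is constant, the constant function $\mathbf x^*$ proves both claims. Otherwise define $c$ by $2c=\min_{[0,\Lambda]}A'\in(0,1/4]$. If $\lambda^*=\Lambda$, the constant function works again, because admitted values are at least $\Lambda-\delta/2$. So assume $\lambda^*<\Lambda$ and $\lambda^*+5\delta\le\Lambda$.

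**Case 1:** some $\mathbf x^\circ\in\mathbf X$ has $D:=A(\lambda^*)-U^a(\mathbf x^\circ,\lambda^*)>0$.

This case always applies when $\lambda^*>0$. Indeed, $\mathbf x^{\rm pun}\neq\mathbf x^*$ because $A(\Lambda)>A(\lambda^*)\ge v$. Also $U^a(\mathbf x^{\rm pun},\lambda^*)\le v\le A(\lambda^*)$. By the strict inequality in Lemma 2, the $\frac12$-blend of these two strategies at $\lambda^*$ can serve as $\mathbf x^\circ$.

Let $\alpha=2\delta/D$, which is at most 1 for small $\delta$. Take $\lambda_1\in\{\lambda^*,\lambda^*+\delta\}$ and $\mu=\lambda_1+4\delta$. Let $\mathbf x_2$ be the $\alpha$-blend of $\mathbf x^*$ and $\mathbf x^\circ$ at $\mu$, and use $\mathcal H[\lambda_1;\mathbf x^*,\mathbf x_2,\mathbf x^{\rm pun}]$. Lemma 2 and Observation 2(i) give

$$U^a(\mathbf x_2,\mu)\le A(\lambda^*)-\alpha D+5\delta/4<A(\lambda^*).$$

So the margin is at least $A(\lambda_1)-A(\lambda^*)$. For $\lambda\in[\lambda^*,\lambda^*+3\delta]$, Lemma 2 and Observation 2(ii) show that both $\mathbf x^*$ and $\mathbf x_2$ give the defender at least $V^*-\alpha-5\delta/2$. We now apply Lemma 1 to each choice of $\lambda_1$.

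- For $\lambda_1=\lambda^*+\delta$, the margin is at least $2c\delta$, and every $\lambda<\lambda^*$ has $\overline U(\lambda)\le w-2c\delta$. All admitted values thus lie in $[\lambda^*,\lambda^*+3\delta]$ and lead to $\mathbf x^*$ or $\mathbf x_2$. This proves the first claim.
- For $\lambda_1=\lambda^*$, the value $\lambda^*$ is optimal for the maximin attacker and always leads to $\mathbf x^*$. Every attacker scores it at $A(\lambda^*)$. Only values in $(\lambda^*,\lambda^*+2\delta]$ can score higher, and they lead to $\mathbf x^*$ or $\mathbf x_2$. This proves the second claim.

**Case 2:** $\lambda^*=0$ and $\mathbf x^*$ minimizes $U^a(\cdot,0)$.

The function $U^a(\cdot,0)$ is affine and strictly decreasing in each coordinate, so $D:=U^a(\mathbf 0,0)-A(0)>0$. Let $\alpha=2\delta/D\le1$ and use $\mathcal H[0;(1-\alpha)\mathbf x^*,\mathbf x^*,\mathbf x^{\rm pun}]$. We have

$$U^a((1-\alpha)\mathbf x^*,0)=A(0)+2\delta,\qquad A(4\delta)\le A(0)+\delta,\qquad v\le A(0).$$

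The margin is therefore at least $\delta>c\delta$. By Lemma 1, admitted values are at most $2\delta$ and lead to one of the first two strategies. The defender receives at least $V^*-\alpha-\delta/2$. ∎

### B.2 Proof of Corollary 1

Apply Proposition 2 with $\delta'=\max\{\delta,2p/c\}$ in place of $\delta$. The attacker's expected utility from $\lambda$ lies in $[\underline U(\lambda)-p,\overline U(\lambda)+p]$. Any optimal choice therefore satisfies $\overline U(\lambda)\ge w-2p\ge w-c\delta'$. The defender's expected utility is then at least $V^*-C\delta'-p$. ∎

## Appendix C: Remaining Proofs for Theorem 2(a)

### C.1 Proof of Lemma 3

*Choosing the parameter.* Let $A=U^a(\mathbf x^*,\cdot)$ and $g(\lambda)=\lambda(A(\lambda)-v)$. On $[\lambda^*,\Lambda]$, the function $g$ is continuous, nonnegative and nondecreasing. Let $\lambda'$ be the first point of this interval with $g\ge\kappa$, or $\Lambda$ if there is none. Either $\lambda'=\lambda^*$ or $g(\lambda')\le\kappa$. Since $A(\lambda^*)\ge v$, both cases give

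$$(\lambda'-\lambda^*)(A(\lambda')-A(\lambda^*))\le\kappa .$$

Let $\lambda$ be the smallest point of $\Gamma$ with $\lambda\ge\lambda'$. If $\lambda'\le\theta$, then $\lambda-\lambda'\le\theta$. Otherwise $\lambda-\lambda'\le\theta\lambda'$, and $A(\lambda)-A(\lambda')\le(\ln T)/\lambda'$ by Observation 2(iii). Either way,

$$(\lambda-\lambda')(A(\lambda)-A(\lambda'))\le\kappa.$$

Two applications of Observation 2(ii) give $U^d(\mathbf x^*,\lambda)\ge V^*-\sqrt\kappa=V^*-\epsilon/2$. Moreover, $\lambda=\Lambda$ or $g(\lambda)\ge\kappa$. If $\mathbf x^*$ is $\lambda$-low, we are done.

*Lowering the strategy.* Otherwise let $z^+=\max_tz_t(x_t^*)>K$ and $S=\{t:z_t(x^*_t)\ge z^+-K\}$. Let $\mathbf x^0\in\mathbf X$ attain $\bar u$, so that $z_t(x^0_t)\le0$ for all $t$. Define $\mathbf x$ by

$$z_t(x_t)=z_t(x^*_t)-(z^+-K)\ \text{ for }t\in S,\qquad x_t=x_t^0\ \text{ for }t\notin S.$$

For $t\in S$ we have $z_t(x^0_t)\le0\le z_t(x_t)\le z_t(x^*_t)$, and hence $x^*_t\le x_t\le x^0_t$. So $\mathbf x\in\mathbf X$, and $\max_tz_t(x_t)=K$.

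Under both $\mathbf x^*$ and $\mathbf x$, the attack falls outside $S$ with probability at most $Te^{-K}\le\gamma$. Its conditional distribution on $S$ is the same under both, and coverage on $S$ has increased. Therefore $U^d(\mathbf x,\lambda)\ge U^d(\mathbf x^*,\lambda)-2\gamma$. Finally, $v\le\bar u$ and Observation 2(iii) give

$$\lambda(U^a(\mathbf x,\lambda)-v)\ge G(\mathbf x,\lambda)\ge K-\ln T\ge1\ge\kappa.\qquad∎$$

### C.2 Proof of Lemma 4

Write $G=S_1/S_0$ and $U^d=S_2/S_0$, where

$$(S_0,S_1,S_2)=\sum_tf_t(x_t),\qquad f_t=\big(e^{z_t},\ z_te^{z_t},\ U_t^de^{z_t}\big).$$

For $\lambda$-low strategies, $S_0\ge1$ and both ratios have absolute value at most $K$. It therefore suffices to match each of the three sums to within $\gamma/(K+1)$. Let $\xi$ be the reciprocal of a polynomially bounded integer such that

$$T\big((K+1)e^K+2\big)\xi\le\gamma/(K+1).$$

*Grids.* Among the points $x\in[0,1]$ with $z_t(x)\le K$, the grid of target $t$ contains those that are multiples of $\xi$, and those at which $z_t(x)$ is a multiple of $\xi$ in $[-1/\xi,K]$. It consists of polynomially many rationals, and it includes the smallest $x\in[0,1]$ with $z_t(x)\le K$.

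Round each coordinate of a $\lambda$-low strategy down to its grid. The result is again a $\lambda$-low strategy in $\mathbf X$, and each $x_t$ moves by at most $\xi$. Either $z_t$ also moves by at most $\xi$, or it is at most $-1/\xi$ before and after rounding. In the latter case, all components of $f_t$ have absolute value at most $\xi$. In both cases each component of $f_t$ changes by at most $(K+1)e^K\xi$.

*Dynamic program.* At each grid point, replace each component of $f_t$ by a multiple of $\xi$ within distance $\xi$ of it. The components are bounded by $Ke^K$ in absolute value, so the rounded partial sums take only $O((TKe^K/\xi)^3)$ values. Process the targets in order. For each reachable triple of partial sums, store an assignment with the least total coverage. Let $\mathcal L(\lambda)$ consist of the final stored assignments whose total coverage is at most $L$.

Every grid strategy in $\mathbf X$ has the same rounded sums as some member of this list, so their true sums differ by at most $2T\xi$. Adding the error from rounding to the grid proves the lemma. ∎

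## Appendix D: Proof of Theorem 2(b)

We reduce from the NP-complete problem Partition [18]: given positive integers $a_1,\dots,a_n$ with even sum $2B$, decide whether some subset sums to $B$. We first build an ideal game with real, unnormalized payoffs, and then turn it into a valid input.

### D.1 The Ideal Game

Define $r_i\in(0,1]$ by $r_i2^{r_i}=a_i/B$, and let $g_i=r_i/(1-2^{-r_i})\in[1,2]$. Set $T=n+3$, $L=n$ and

$$b=1+\tfrac12\sum_ig_i,\quad\zeta=(14nB)^{-2},\quad\eta=\frac{\zeta}{13T},\quad M=\frac T{\eta^2},\quad\Lambda=\lceil\log_2(6/\eta)\rceil.$$

Target $i\le n$ gives the attacker $u_i=r_i(1-x_i)$ and the defender $-(u_i+g_i)/2$. The other three targets give the attacker $0,-1,-2$ and the defender $b-M,\ 4M,\ -4M$, regardless of coverage. Their role is to force $\lambda$ close to $\ln2$.

With $Z=1+e^{-\lambda}+e^{-2\lambda}+\sum_ie^{\lambda u_i}$, we have $ZU^a=F$ and $ZU^d=E-M(1-2e^{-\lambda})^2$, where

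$$F=\sum_iu_ie^{\lambda u_i}-e^{-\lambda}-2e^{-2\lambda},\qquad E=b-\tfrac12\sum_i(u_i+g_i)e^{\lambda u_i}.$$

At $\lambda=\ln2$, put $y_i=2^{u_i}\in[1,2^{r_i}]$ and $\varphi_i(y)=y(\log_2y-g_i)+g_i$. Then

$$F=\sum_iy_i\log_2y_i-1,\qquad F+E=\tfrac12\sum_i\varphi_i(y_i).\tag{4}$$

The function $\varphi_i$ vanishes at both ends of $[1,2^{r_i}]$ and has $\varphi_i''\ge1/2$ there. Hence $\varphi_i(y_i)\le-\Delta_i^2/4$, where $\Delta_i$ is the distance from $y_i$ to the nearer end.

**Observation 3.** *If a partition exists, some $(\mathbf x,\lambda)$ has $U^a=U^d=0$. If some $(\mathbf x,\lambda)$ has $U^a\ge-\eta$ and $U^d\ge-\eta$, a partition exists.*

*Proof.* Given a partition, take $\lambda=\ln2$, with $u_i=r_i$ on one part and $u_i=0$ on the other. By (4), $F=E=0$.

Conversely, suppose $U^a,U^d\ge-\eta$. Since $(u_i+g_i)/2\ge\eta$, the inequality $ZU^d\ge-\eta Z$ gives

$$M(1-2e^{-\lambda})^2\le b+3\eta\le T.$$

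So $|\lambda-\ln2|\le2\eta$. In particular $\lambda\le1$ and $Z\le3T$, which gives $F,E\ge-3T\eta$. Both $F$ and $E$ are $5T$-Lipschitz in $\lambda$ on $[0,1]$. At $\lambda=\ln2$ we therefore have $F,E\ge-13T\eta=-\zeta$.

By (4), $\Delta_i\le4\sqrt\zeta$ and $|F|\le\zeta$. Move each $y_i$ to its nearer end, and let $S$ be the set of indices moved to $2^{r_i}$. As $y\log_2y$ is 3-Lipschitz on $[1,2]$,

$$\Big|\sum_{i\in S}a_i/B-1\Big|\le\zeta+12n\sqrt\zeta<1/B .$$

By integrality, $\sum_{i\in S}a_i=B$. ∎

### D.2 Completing the Reduction

At $\lambda=\Lambda$ we always have $F\ge-3e^{-\Lambda}\ge-\eta/2$ and $Z\ge1$. Taking all $u_i=0$ gives $F\le-e^{-\Lambda}$ and $Z\le T$. With $\omega=e^{-\Lambda}/(2T)\le\eta/4$, the punishment level of the ideal game thus lies in $[-\eta/2,-2\omega]$.

Replace all payoffs by rationals within distance $\tau$, chosen so that every reward strictly exceeds its penalty. Each attack probability changes by a factor of at most $e^{2\Lambda\tau}$. Hence $U^a$ and $U^d$ change by at most $\tau+4M(e^{2\Lambda\tau}-1)$ everywhere. This is at most $\omega$ for some $\tau$ of polynomial bit length, and the payoffs can be computed to that precision by bisection. The new punishment level satisfies $-\eta/2-\omega\le v\le-\omega$.

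If a partition exists, the point from Observation 3 is feasible in the new game, so $V^*\ge-\omega\ge-\eta/4$. If none exists, every feasible point has ideal attacker utility at least $-\eta/2-2\omega\ge-\eta$. Its ideal defender utility is then below $-\eta$, so $V^*\le-3\eta/4$.

Normalizing the payoffs to $[0,1]$, and rescaling $\Lambda$ accordingly, leaves a gap between the two cases whose inverse has polynomial bit length. An algorithm polynomial in the input length and $\log(1/\epsilon)$ would therefore decide Partition. ∎
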